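# RIGIDITY AND FLEXIBILITY OF THE STEEPEST DESCENT METHOD FOR NEARLY SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real symmetric matrix $A_0$, the interpolation nodes of the steepest descent method for $f(A_0)b$ approach a cycle of length two, which determines the convergence factor. We ask how much of this survives a small real perturbation, assuming exact arithmetic and at least three distinct eigenvalues. For almost every $b$ we prove two lower bounds for definite linear systems. Perturbations of norm $o(K^{-1/2})$ cannot improve the factor by a fixed amount during $K$ steps. If one extremal eigenvalue is simple, small perturbations cannot do so at any time. Both conditions are sharp. If both extremal eigenvalues are multiple, arbitrarily small perturbations depending on $b$ make the asymptotic factor arbitrarily small. If their multiplicities are large enough, perturbations independent of $b$, of any order larger than $K^{-1/2}$, reproduce over $K$ steps a prescribed convergence curve compatible with Kantorovich's bound, to a prescribed accuracy on the logarithmic scale. This holds for almost every $b$, and the dimension stays fixed as $K\to\infty$.

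**Key words.** Matrix function, restarted Arnoldi method, steepest descent, nonnormal perturbation, prescribed convergence curve

**AMS subject classifications.** 65F10, 65F60, 37N30

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. With restart length one, the restarted Arnoldi method [4] for $f(A)b$ sets $v_1=b/\|b\|$ and computes

$$\rho_k=v_k^TAv_k,\qquad \sigma_{k+1}v_{k+1}=(A-\rho_kI)v_k,\qquad \sigma_{k+1}>0,\quad \|v_{k+1}\|=1. \tag{1.1}$$

Its $k$-th approximation is $f_k=p_{k-1}(A)b$, where $p_{k-1}$ interpolates $f$ at $\rho_1,\dots,\rho_k$. Afanasjew, Eiermann, Ernst and Güttel [1] call this the method of steepest descent for matrix functions. For Hermitian matrices they prove that the nodes alternate asymptotically between two foci, and they obtain the region and the rate of convergence from the lemniscates with these foci. To see how far this theory extends, we consider matrices $A$ near a symmetric matrix $A_0$ and ask two questions:

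1. How large must $A-A_0$ be to accelerate the first $K$ steps, and for which $A_0$ is a small perturbation never enough?
2. When acceleration is possible, which nodes and convergence curves can occur?

The two-cycle, often called Stiefel's cage [12], was established by Akaike [2]. A short proof is in [5], and Colbrook, Stepaniants and Townsend [3] have settled the corresponding Hermitian problem for every restart length. One can leave the cycle by changing the step lengths [9]. Here the algorithm is never changed.

Without symmetry, restarted methods can diverge [6] or follow longer cycles [15]. Vecharynski and Langou [13] estimate how far one cycle of restarted GMRES for a nearly normal matrix can depart from the normal pattern. The results closest to the second question descend from the theorem of Greenbaum, Pták and Strakoš [7]: convergence curves can be prescribed for the initial cycles of restarted GMRES [14] and of restarted FOM [11], which includes (1.1). These constructions concern one right-hand side, cover at most $n$ steps, and give no control of the distance from a given symmetric matrix. Ours is free of these three restrictions, but it is approximate and requires multiple extremal eigenvalues.

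Section 2 collects identities for two steps of (1.1). In Section 3 we show that the cycle resists a perturbation of norm $\varepsilon$ for a number of steps of order $\varepsilon^{-2}$, and that a single simple extremal eigenvalue keeps the foci from ever moving appreciably apart. In Section 4 we steer the foci along a prescribed path on any longer time scale, provided the extremal multiplicities are large enough. Section 5 translates this into convergence curves. In Section 6 we show that, for definite linear systems and almost every $b$, the lower limit of the asymptotic convergence factor as $A\to A_0$ is its value at $A_0$ if an extremal eigenvalue is simple, and zero otherwise.

## 2. Two steps near a symmetric matrix.

All data are real, arithmetic is exact, and norms are Euclidean. The symmetric matrix $A_0$ is shifted and scaled to have extremal eigenvalues $\pm1$. We assume that the set $\Lambda^\circ$ of its other eigenvalues is nonempty, and put

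$$m(\lambda,\rho):=\frac{|\lambda^2-\rho^2|}{1-\rho^2},\qquad \gamma_c:=\min_{\lambda\in\Lambda^\circ}\sqrt{\frac{1+\lambda^2}{2}}.$$

For $|\lambda|,|\rho|<1$ we have $m(\lambda,\rho)<1$ exactly when $\rho^2<(1+\lambda^2)/2$.

Let $\Pi_k$ be the orthogonal projector onto the span of the orthonormal pair $v_k,v_{k+1}$, and let

$$\Delta_k:=v_{k+2}-v_k,\qquad e_k:=(A^2-I)v_k.$$

LEMMA 2.1. *For every real matrix $A$,*

$$\sigma_{k+1}(\rho_k+\rho_{k+1})=v_{k+1}^Te_k, \tag{2.1}$$

$$\sigma_{k+1}\sigma_{k+2}v_{k+2}=(1-\rho_k^2)v_k+e_k-(v_{k+1}^Te_k)v_{k+1}, \tag{2.2}$$

$$\rho_{k+2}-\rho_k=\Delta_k^T(A-\rho_kI)\Delta_k+v_k^T(A-A^T)\Delta_k. \tag{2.3}$$

*Proof.* We have $(1-\rho_k^2)v_k+e_k=\sigma_{k+1}(A+\rho_kI)v_{k+1}$. The components along and orthogonal to $v_{k+1}$ give (2.1) and (2.2). Since $(A-\rho_kI)v_k$ is orthogonal to both $v_{k+2}$ and $\Delta_k$, we have $\rho_{k+2}-\rho_k=(v_k+\Delta_k)^T(A-\rho_kI)\Delta_k$ and $v_k^T(A^T-\rho_kI)\Delta_k=0$. Subtraction yields (2.3). ∎

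Suppose that $\|A-A_0\|\le\varepsilon$ with $\varepsilon$ small. For $\lambda\in\Lambda^\circ$, let $P_\lambda$ be the spectral projector of $A$ for its eigenvalues near $\lambda$. It differs from that of $A_0$ by $O(\varepsilon)$, so $(A-\lambda I)P_\lambda=O(\varepsilon)$. We measure the interior part of $v_k$ by

$$h_k:=\sum_{\lambda\in\Lambda^\circ}\|P_\lambda v_k\|.$$

Step $k$ is called *$\delta$-balanced* if $|\rho_k+\rho_{k+1}|\le\delta$ and $|\sigma_{k+1}^2-1+\rho_k^2|\le\delta$.

LEMMA 2.2. *Fix $\gamma^*<1$. If $|\rho_k|\le\gamma^*$ and $\beta:=\varepsilon+h_k$ is small enough, then $v_{k+2}$ exists, step $k$ is $O(\beta)$-balanced, $e_k=O(\beta)$, and*

$$\Delta_k=\frac{(I-\Pi_k)e_k}{1-\rho_k^2}+O(\beta^2),\qquad \rho_{k+2}-\rho_k=O(\beta^2), \tag{2.4}$$

$$\|P_\lambda v_{k+2}\|\le\big(m(\lambda,\rho_k)+O(\beta)\big)\|P_\lambda v_k\|. \tag{2.5}$$

*The constants depend only on $A_0$ and $\gamma^*$.*

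*Proof.* As $A_0^2=I$ on the extremal eigenspaces, $e_k=O(\beta)$ and $\sigma_{k+1}^2+\rho_k^2=\|Av_k\|^2=1+O(\beta)$. Balance follows from (2.1). Normalizing (2.2) gives $\sigma_{k+1}\sigma_{k+2}=1-\rho_k^2+O(\beta)$ and the first part of (2.4). The second part follows from (2.3). For (2.5), apply $P_\lambda$ to $\sigma_{k+1}\sigma_{k+2}v_{k+2}=(A-\rho_{k+1}I)(A-\rho_kI)v_k$. ∎

We call $b$ *regular* if it has a nonzero component in every eigenspace of $A_0$ and no node generated by $(A_0,b)$ is an eigenvalue. Each node is a rational function of $b$, and it is nonconstant on the span of two eigenvectors for $1$ and $-1$. Hence almost every $b$ is regular.

For the iteration with $A_0$ and a regular $b$, Theorem 3.3 and Lemmas 3.4 and 3.5 of [1] state the following. The sequence $(-1)^k\rho_k$ has a limit, of modulus $\gamma_0=\gamma_0(b)<1$. Moreover, $h_k\to0$, and $\sigma_{k+1}^2$ is nondecreasing with limit $1-\gamma_0^2$.

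We need the strict form of Akaike's restriction on the foci. It is known (cf. [1, §5] and [3, Corollary 2.3]), and we include a proof for convenience.

LEMMA 2.3. *If $b$ is regular, then $\gamma_0<\gamma_c$.*

*Proof.* Symmetry gives $v_k^Tv_{k+2}=\sigma_{k+1}/\sigma_{k+2}$, so $\sum\|\Delta_k\|^2<\infty$. Two steps multiply $P_\lambda v_k$ by

$$m_k=\frac{(\lambda-\rho_k)(\lambda-\rho_{k+1})}{\sigma_{k+1}\sigma_{k+2}}\longrightarrow\frac{\lambda^2-\gamma_0^2}{1-\gamma_0^2}<1.$$

Therefore $\sum h_k^2<\infty$. By (2.1), $\rho_k+\rho_{k+1}=O(h_k^2)$. Also $\rho_k^2=\|A_0v_k\|^2-\sigma_{k+1}^2\ge\gamma_0^2-h_k^2$. If $\gamma_0^2-\lambda^2\ge1-\gamma_0^2$, it follows that $|m_k|\ge1-O(h_k^2)$. The nonzero vectors $P_\lambda v_k$ could then not tend to zero. ∎

With $q_k(\lambda):=\prod_{j\le k}(\lambda-\rho_j)$, Hermite's formula reads

$$f(A)b-f_k=\frac1{2\pi i}\oint\frac{f(z)}{q_k(z)}(zI-A)^{-1}q_k(A)b\,dz,\qquad \|q_k(A)b\|=\|b\|\prod_{j\le k}\sigma_{j+1}, \tag{2.6}$$

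where the contour encloses the field of values of $A$ and no singularity of $f$.

Our lower bounds concern the definite linear system given by $f(\lambda)=1/(\zeta-\lambda)$, for a fixed real $\zeta$ with $|\zeta|>1$. Its error is $(\zeta I-A)^{-1}q_k(A)b/q_k(\zeta)$. For $A$ near $A_0$, the norm $E_k$ of this error thus satisfies

$$E_k\asymp\prod_{j\le k}\frac{\sigma_{j+1}}{|\zeta-\rho_j|}, \tag{2.7}$$

with constants independent of $A$ and $k$. If steps $j$ and $j+1$ are $\delta$-balanced and $|\rho_j|\le\gamma^*$, they contribute $\theta(|\rho_j|)^2(1+O(\delta))$ to this product, where

$$\theta(\gamma):=\Big(\frac{1-\gamma^2}{\zeta^2-\gamma^2}\Big)^{1/2}.$$

On $[0,1]$ the function $\theta$ decreases from Kantorovich's factor $1/|\zeta|$ to $0$. The asymptotic convergence factor is $R(A,b):=\limsup_kE_k^{1/k}$, taken to be zero if the iteration terminates. In particular, $R(A_0,b)=\theta(\gamma_0)$.

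## 3. Lower bounds.

Part (i) of the next theorem rests on the fact that the right-hand side of (2.3) is of second order. Part (ii) needs a monotone quantity to replace $\sigma_k$. We shall use the angle between $v_k$ and an eigenvector of $A$.

THEOREM 3.1. *Let $b$ be regular and $\delta>0$. There are $k_0\in\mathbb N$ and $\varepsilon_0,c>0$ such that the following holds for every real $A$ with $\|A-A_0\|\le\varepsilon\le\varepsilon_0$.*

*(i) For $k_0\le k\le c\varepsilon^{-2}$, step $k$ is $\delta$-balanced and $\big||\rho_k|-\gamma_0\big|\le\delta$.*

*(ii) If at least one extremal eigenvalue of $A_0$ is simple, then for all $k\ge k_0$ step $k$ is $\delta$-balanced and $|\rho_k|\le\gamma_0+\delta$.*

*Proof.* By Lemma 2.3 we may assume that $\gamma^*:=\gamma_0+\delta<\gamma_c$. Let $\beta_0>0$ be small compared with $\delta$. By convergence for $A_0$ and continuity in $A$, there are $k_0$ and $\varepsilon_0\le\beta_0$ such that

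$$h_k<\beta_0,\quad\text{and }(-1)^k\rho_k\text{ is within }\beta_0\text{ of the limit for }A_0\qquad(k=k_0,k_0+1). \tag{3.1}$$

Assume inductively that $|\rho_j|\le\gamma^*$ for $k_0\le j\le k$. By (2.5), $h_{j+2}\le\mu h_j$ for these $j$, with $\mu<1$ independent of $\beta_0$. These steps are therefore $O(\beta_0)$-balanced, and $\sum h_j=O(\beta_0)$. Summing (2.4) gives $|\rho_{k+1}|=\gamma_0+O(\beta_0+k\varepsilon^2)$. This proves (i).

For (ii) we may assume, replacing $A$ by $-A$ if necessary, that $-1$ is simple. Let $y$ be a unit eigenvector of $A$ for its real eigenvalue $\lambda_-=-1+O(\varepsilon)$, and put $a_j:=y^Tv_j$. Then

$$(A-I)v_j=-2a_jy+O(\beta_0),$$

and consequently

$$\rho_j=1-2a_j^2+O(\beta_0),\qquad \sigma_{j+1}a_{j+1}=-(1+\rho_j)a_j+O(\beta_0). \tag{3.2}$$

In particular $|a_j|$ is bounded away from zero, and $y_\perp:=(I-\Pi_j)y$ is $O(\beta_0)$. Write

$$v_{j+2}=\sqrt{1-\|r\|^2}\,v_j+r,\qquad r:=(I-\Pi_j)v_{j+2}=O(\beta_0).$$

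Applying $(I-\Pi_j)(A-\lambda_-I)$ to $y=a_jv_j+a_{j+1}v_{j+1}+y_\perp$ gives

$$(I-\Pi_j)(A-\lambda_-I)y_\perp=-a_{j+1}\sigma_{j+2}\,r. \tag{3.3}$$

Every $x$ in the range of $I-\Pi_j$ satisfies $y^Tx=O(\beta_0)\|x\|$. Since $-1$ is simple, $x^T(A-\lambda_-I)x$ is at least a positive constant times $\|x\|^2$ on this range. Thus (3.3) implies $y_\perp=O(\|r\|)$.

Next, $r=p(A)v_j$ for a quadratic polynomial $p$ with bounded coefficients, so $P_\lambda r=O(h_j)$. Together with $y^Tr=O(\beta_0)\|r\|$, this shows that $r$ lies within $O(\beta_0\|r\|+h_j)$ of the eigenspace of $A_0$ for $1$. Hence

$$(A^T-\lambda_-I)r=2r+O(\beta_0\|r\|+h_j).$$

Multiply (3.3) by $r^T$, and use (3.2) and $\sigma_{j+2}=\sigma_{j+1}+O(\beta_0)$. The result is

$$2r^Ty_\perp=(1+\rho_j)a_j\|r\|^2+O(\beta_0\|r\|^2+h_j).$$

As $a_{j+2}=\sqrt{1-\|r\|^2}\,a_j+r^Ty_\perp$, we arrive at

$$a_{j+2}^2-a_j^2=\big(\rho_ja_j^2+O(\beta_0)\big)\|r\|^2+O(h_j). \tag{3.4}$$

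Suppose that $\rho_{k+1}>\gamma^*$. Let $l\ge k_0$ be the last earlier index of the same parity with $\rho_l\le\gamma_0+\delta/2$. By (2.4), $\rho_j\ge\delta/4$ for $j=l,l+2,\dots,k-1$. For small $\beta_0$ the first term on the right of (3.4) is nonnegative at these indices, so $a_{k+1}^2\ge a_l^2-O(\beta_0)$. The first relation in (3.2) holds at $k+1$ as well, because $h_{k+1}\le\beta_0$. It yields $\rho_{k+1}\le\rho_l+O(\beta_0)<\gamma^*$, a contradiction. Reversing the inequalities excludes $\rho_{k+1}<-\gamma^*$. ∎

Inserting these bounds into (2.7) gives the following.

COROLLARY 3.2. *Let $b$ be regular and $0<\vartheta<R(A_0,b)$. There are $c,c',\varepsilon_0>0$ such that $\|A-A_0\|\le\varepsilon\le\varepsilon_0$ implies $E_k\ge c'\vartheta^k$ for $k\le c\varepsilon^{-2}$. If an extremal eigenvalue of $A_0$ is simple, the bound holds for all $k$.*

## 4. Prescribing the nodes.

We now show that, once $K\varepsilon^2$ is large, nothing beyond balance need remain.

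THEOREM 4.1. *Let a finite nonempty set $\Lambda^\circ\subset(-1,1)$, a continuous function $\gamma:[0,1]\to[0,1)$ and $\delta\in(0,1)$ be given. Let $\gamma^*<1$ exceed $\gamma_c$, $\max\gamma$ and $\max_{\lambda\in\Lambda^\circ}|\lambda|$. There is an integer $n_0$, depending only on these data, with the following property.*

*Let $A_0$ have spectrum $\Lambda^\circ\cup\{\pm1\}$, with both extremal multiplicities at least $n_0$, and let $\varepsilon_K>0$ satisfy $\varepsilon_K\sqrt K\to\infty$. Then there are real matrices $A_K\to A_0$ with*

$$\|A_K-A_0\|\le\varepsilon_K,\qquad \operatorname{rank}(A_K-A_0)\le2n_0,$$

*such that, for almost every $b$, some $k_0=k_0(b)$ and all sufficiently large $K$, the steps $k_0\le k\le K$ for $(A_K,b)$ are $\delta$-balanced and satisfy $|\rho_k|\le\gamma^*$, and*

$$\big||\rho_k|-\gamma(k/K)\big|\le\delta\qquad(\delta K\le k\le K).$$

The perturbation makes the two extremal components of $v_k$ rotate slowly inside their eigenspaces and couples them weakly. The foci then settle at a position determined by the phase difference of the two rotations. A still weaker nilpotent part erases the dependence of this difference on $b$ and varies it in a prescribed way. Interior components are damped so strongly at the beginning that they cannot recover before step $K$. This last effect is the delayed loss of stability familiar from slow passage through a bifurcation [8].

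We describe the matrices first and divide their analysis into two lemmas.

Let $M>0$, and let

$$X_\pm(t)=\sum_{j=1}^dX_{\pm,j}\frac{t^{j-1}}{j!}$$

be two vector polynomials, the coefficients of each forming a basis of $\mathbb C^d$. They have no zeros. Define nilpotent complex-linear maps $N_\pm$ on $\mathbb C\times\mathbb C^d$ by the chains

$$(1,0)\mapsto(0,X_{\pm,1})\mapsto\dots\mapsto(0,X_{\pm,d})\mapsto0,$$

so that $e^{tN_\pm}(1,0)=(1,tX_\pm(t))$. With $\varphi(\rho):=\rho/\sqrt{1-\rho^2}$, put

$$g(t):=M\,\frac{\operatorname{Im}X_+(t)^HX_-(t)}{\|X_+(t)\|\,\|X_-(t)\|},\qquad G:=\varphi^{-1}\circ g,\qquad s(t):=\int_0^t(1-G^2),\qquad \Gamma:=G\circ s^{-1}.$$

The function $\Gamma$ will be the path of the foci.

Let $n_0=2d+2$. Identify the eigenspaces of $A_0$ for $\pm1$, as real Euclidean spaces, with $\mathbb C\times\mathbb C^d\times\mathbb R^{n_\pm}$, and denote the coordinates by $(z_\pm,x_\pm,w_\pm)$. Set

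$$\omega:=\min\{\log K,(\varepsilon_K\sqrt K)^{1/3}\}\to\infty,\qquad \eta:=\omega K^{-1/2}.$$

We define four real-linear maps of $\mathbb R^n$.

- $D$ acts as $\pm\big((1+i\eta)I+N_\pm/K\big)$ on $(z_\pm,x_\pm)$ and as $A_0$ on all other coordinates.
- $W$ replaces $z_\pm$ by $\operatorname{Re}z_\pm+i\omega\operatorname{Im}z_\pm$, replaces $x_\pm$ by $K^{1/4}x_\pm$, and fixes all other coordinates.
- $L$ sends a vector to the vector whose $x_+$-coordinate is the given $x_-$ and whose other coordinates vanish.
- $J$ multiplies $x_+$ and $x_-$ by $i$ and annihilates all other coordinates.

With $S:=I+M\eta L$, the matrix is

$$A=A_K:=SWDW^{-1}S^{-1}.$$

We write $O^*$ for a bound that holds up to a fixed power of $\log K$. Since $A_0L=L=-LA_0$,

$$A=A_0+\eta A_0J-2M\eta L+Z+O^*(K^{-3/4}), \tag{4.1}$$

where $Z=O(\omega\eta)$ maps the $z$-coordinates to themselves and annihilates the rest. Hence $\|A-A_0\|=O(\omega^2K^{-1/2})\le\varepsilon_K$ for large $K$. For the remaining $K$ we take $A_K=A_0$. The rank bound holds because only the $z$- and $x$-coordinates are affected.

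Let $b$ be regular, and assume that the real parts $\alpha_\pm$ of its coordinates $z_\pm$ are nonzero. This excludes only a null set. Fix $\mu<1$, a small $\beta_0$, and $k_0$ as in (3.1). For $K'\le K$, we call the iteration *controlled up to $K'$* if

$$|\rho_k|\le\gamma^*,\qquad h_k\le\beta_0\,\mu^{\lfloor(k-k_0)/2\rfloor}\qquad(k_0\le k\le K').$$

Finally, put

$$k_1:=\lceil K^{7/8}\rceil,\qquad k_2:=\lceil K/\omega\rceil,\qquad t_k:=\frac1K\sum_{j<k}\frac1{1-\rho_j^2},\qquad u_k:=\varsigma(-1)^k\rho_k,$$

where $\varsigma:=-\operatorname{sign}(\alpha_+\alpha_-)$. All terms $o(1)$ refer to $K\to\infty$ and are uniform in $k$ and $K'$.

LEMMA 4.2. *Let the iteration be controlled up to $K'$. For $k_0\le k\le\min(k_1,K')+1$, the number $u_k$ is within $O(\beta_0)+o(1)$ of its limit for $A_0$. For $k_1\le k\le K'$,*

$$u_{k+2}-u_k=\frac{4\eta^2}{\sqrt{1-u_k^2}}\big(g(t_k)-\varphi(u_k)+o(1)\big). \tag{4.2}$$

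*Proof.* The first assertion follows by summing (2.4), since $k_1\|A-A_0\|^2\to0$. Now let $k_1\le k\le K'$. Then $h_k\le K^{-1}$ for large $K$. All earlier nodes are bounded away from $\pm1$; for indices below $k_0$ this follows from $A\to A_0$.

*The $x$-coordinates dominate.* The vector $W^{-1}S^{-1}b$ has $z$-coordinates $\hat z_\pm=\alpha_\pm+o(1)$ and $x$-coordinates $O(K^{-1/4})$. On $(z_\pm,x_\pm)$,

$$q_{k-1}(D)=\pi_k^\pm\prod_{j<k}\Big(I+\frac{N_\pm}{K(1+i\eta\mp\rho_j)}\Big)=\pi_k^\pm\big(e^{t_k^\pm N_\pm}+O(K^{-1})\big),$$

where

$$\pi_k^\pm:=\prod_{j<k}\big(\pm(1+i\eta)-\rho_j\big),\qquad t_k^\pm:=\frac1K\sum_{j<k}\frac1{1+i\eta\mp\rho_j}.$$

So the $x$-coordinates of $S^{-1}q_{k-1}(A)b$ are

$$K^{1/4}\pi_k^\pm\big(\hat z_\pm t_k^\pm X_\pm(t_k^\pm)+O(K^{-1/4})\big), \tag{4.3}$$

whereas its $z_\pm$- and $w_\pm$-coordinates are $O(\omega|\pi_k^\pm|)$. Because $|t_k^\pm|\asymp k/K\ge K^{-1/8}$, all coordinates of $v_k$ other than $x_\pm$ are $O^*(K^{-1/8})$.

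*The increment of the nodes.* By (4.1) and the last estimate,

$$e_k=2\eta Jv_k+O^*(K^{-5/8}).$$

Both $J$ and $A_0J$ are skew-symmetric, so $v_k^TJv_k=0$ and $v_{k+1}^TJv_k=O^*(K^{-1/2})$. From (2.1) and (2.4) we obtain

$$\rho_k+\rho_{k+1}=O^*(K^{-5/8}),\qquad \Delta_k=\frac{2\eta}{1-\rho_k^2}Jv_k+O^*(K^{-5/8}). \tag{4.4}$$

Let $x_\pm$ now denote the coordinates of $v_k$. Then $\|x_\pm\|^2=(1\pm\rho_k)/2+o(1)$, and

$$(Jv_k)^T(A_0-\rho_kI)Jv_k=o(1),\qquad v_k^TA_0J^2v_k=-\rho_k+o(1),$$

$$v_k^T(L-L^T)Jv_k=-2\operatorname{Im}x_+^Hx_-.$$

Moreover,

$$v_k^T(A-A^T)=v_k^T\big(2\eta A_0J-2M\eta(L-L^T)\big)+O^*(K^{-5/8}).$$

We insert these relations into (2.3) and note that $O^*(K^{-9/8})=o(\eta^2)$. This gives

$$\rho_{k+2}-\rho_k=\frac{4\eta^2}{\sqrt{1-\rho_k^2}}\Big(M\frac{\operatorname{Im}x_+^Hx_-}{\|x_+\|\,\|x_-\|}-\varphi(\rho_k)+o(1)\Big). \tag{4.5}$$

*The phase difference.* Using Lemma 2.2 before $k_1$ and (4.4) afterwards, we find

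$$\sum_{j<k}|\rho_j+\rho_{j+1}|=O^*(K^{3/8}).$$

If $F$ is odd and Lipschitz on a symmetric interval containing the nodes, pairing consecutive terms therefore gives $\sum_{j<k}F(\rho_j)=\operatorname{Lip}(F)\,O^*(K^{3/8})$. The choice $F(\rho)=\rho/(1-\rho^2)$ shows that $t_k^\pm=t_k(1+o(1))$. The choice

$$F(\rho)=\arctan\frac{\eta}{1+\rho}-\arctan\frac{\eta}{1-\rho},\qquad \operatorname{Lip}(F)=O(\eta),$$

shows that $(-1)^{k-1}\overline{\pi_k^+}\pi_k^-$ has argument $o(1)$. Since $S=I+O(\eta)$ and both $\|x_\pm\|$ are bounded below, (4.3) now identifies the first term in the bracket of (4.5) as $\varsigma(-1)^kg(t_k)+o(1)$. This is (4.2). ∎

LEMMA 4.3. *Suppose that $|\Gamma(0)|<\gamma_c$, that $|\Gamma|<\gamma^*$ on $[0,1]$, and that*

$$\int_0^s\log m(\lambda,\Gamma(s'))\,ds'<0\qquad(0<s\le1,\ \lambda\in\Lambda^\circ), \tag{4.6}$$

*the value $-\infty$ being allowed. Then, for a suitable $\mu$, every small $\beta_0$ and all large $K$, the iteration is controlled up to $K$, and $u_k=\Gamma(k/K)+o(1)$ for $k_2\le k\le K$.*

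*Proof.* For $\delta'>0$ the averages $s^{-1}\int_0^s\log(m(\lambda,\Gamma)+\delta')$ extend continuously to $[0,1]$. They decrease to negative limits as $\delta'\downarrow0$. By compactness we can fix $\delta',c>0$ such that all of them are at most $-c$.

Choose $s_0>0$ and $\gamma_1\in(\gamma_0,\gamma_c)$ with $|\Gamma|<\gamma_1$ on $[0,s_0]$. Let $\mu<1$ exceed both $e^{-c}$ and the maximum of $m(\lambda,\rho)$ over $\lambda\in\Lambda^\circ$ and $|\rho|\le\gamma_1$.

The iteration is controlled up to $k_0+1$. Assume that it is controlled up to $K'<K$, and consider indices $k\le K'+1$. We have $G(t_{j+2})-G(t_j)=O(1/K)=o(\eta^2)$ and $\varphi'\ge1$. Hence (4.2) gives, for $k_1\le j\le K'$,

$$u_{j+2}-G(t_{j+2})=(1-c_j\eta^2)\big(u_j-G(t_j)\big)+o(\eta^2),\qquad 4\le c_j=O(1). \tag{4.7}$$

For $k_1\le k\le k_2$ we have $t_k=o(1)$. There $u_k$ is, up to $o(1)$, a convex combination of $G(0)=\Gamma(0)$ and one of $u_{k_1},u_{k_1+1}$.

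For $k\ge k_2$ we obtain $u_k=G(t_k)+o(1)$, because $\eta^2(k_2-k_1)\to\infty$. Consequently $s(t_{j+1})-s(t_j)=(1+o(1))/K$ for $k_2\le j\le K'$. Thus $s(t_k)=k/K+o(1)$ and $u_k=\Gamma(k/K)+o(1)$.

Together with the first part of Lemma 4.2, this shows that $|\rho_k|\le\gamma^*$ for $k_0\le k\le K'+1$, and that $|\rho_k|\le\gamma_1$ if also $k\le s_0K$.

It remains to bound $h_k$ for $k=K'+1$. If $k\le s_0K$, then (2.5) gives $h_k\le\mu h_{k-2}$. Otherwise we multiply the factors in (2.5). They are at most $1$ for $j<k_2$ and at most $m(\lambda,\Gamma(j/K))+\delta'$ afterwards. Comparison with the integral yields

$$h_k\le\beta_0\exp\big(-ck/2+o(K)\big)\le\beta_0\mu^{k/2}.$$

So the iteration is controlled up to $K'+1$. ∎

*Proof of Theorem 4.1.* Choose a continuous function $\tilde\gamma:[0,1]\to[0,\gamma^*)$ with $\tilde\gamma(0)=0$ and $\tilde\gamma=\gamma$ on $[\delta,1]$. On $[0,\delta/2]$ let it be nondecreasing and take each value $|\lambda|$, $\lambda\in\Lambda^\circ$, on an interval $I_\lambda$ of positive length.

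Every $\Gamma$ sufficiently close to $\tilde\gamma$ in the maximum norm satisfies the assumptions of Lemma 4.3. Indeed, up to the right end of $I_\lambda$ we have $\tilde\gamma\le|\lambda|$, so the integrand in (4.6) is negative. For larger $s$, the contribution of $I_\lambda$ tends to $-\infty$ as $\Gamma\to\tilde\gamma$, while the rest stays bounded above.

To produce such a $\Gamma$, put $\tilde t(s):=\int_0^s(1-\tilde\gamma^2)^{-1}$ and $\tilde g:=\varphi\circ\tilde\gamma\circ\tilde t^{-1}$. Extend $\tilde g$ by a constant to $[0,\tilde t(1)+1]$. Take $M>\max\tilde g$ and $\chi:=\arcsin(\tilde g/M)$.

By Weierstrass' theorem, for large $d$ the curves $(1,0,\dots,0)$ and $(e^{i\chi},0,\dots,0)$ are uniformly close to polynomials $X_+$ and $X_-$ of degree less than $d$. An arbitrarily small further change makes the coefficients of each a basis. Then $g$ is uniformly close to $\tilde g$. Since $s'\ge(1+M^2)^{-1}$, the function $\Gamma$ is uniformly close to $\tilde\gamma$.

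We fix $d$ and $X_\pm$ so that Lemma 4.3 applies and $|\Gamma-\tilde\gamma|<\delta/2$. These choices involve neither $b$ nor the multiplicities. Lemmas 4.3 and 2.2 now give the assertion. ∎

## 5. Convergence curves.

One restriction holds for every $b$ and every small perturbation. A step of the method maps the residual $r$ of the linear system to $r-(\zeta I-A)r/(\zeta-\rho)$, where $\rho$ is the Rayleigh quotient of $r$. For $A=A_0$, Kantorovich's inequality shows that this multiplies the norm $|r^T(\zeta I-A_0)^{-1}r|^{1/2}$ by at most $1/|\zeta|$; see [10, §5.3.1]. Replacing $A_0$ by $A$ changes the new residual by $O(\varepsilon)\|r\|$. Hence

$$E_{k+l}\le C\big(1/|\zeta|+C\varepsilon\big)^lE_k\qquad(k,l\ge0).$$

On time scales longer than $\varepsilon^{-2}$, and for large extremal multiplicities, there is no other restriction.

COROLLARY 5.1. *Let $\vartheta:[0,1]\to(0,1/|\zeta|]$ be continuous, let $\delta>0$, and let $\varepsilon_K\sqrt K\to\infty$. Suppose that both extremal multiplicities of $A_0$ exceed a number depending only on $\Lambda^\circ,\zeta,\vartheta,\delta$. Then there are real matrices $A_K$ with $\|A_K-A_0\|\le\varepsilon_K$ whose errors satisfy, for almost every $b$,*

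$$\limsup_{K\to\infty}\ \max_{k\le K}\Big|\frac1K\log E_k-\int_0^{k/K}\log\vartheta(s)\,ds\Big|\le\delta.$$

*If instead $\varepsilon_K\sqrt K\to0$, then for any multiplicities, any real $A_K$ with $\|A_K-A_0\|\le\varepsilon_K$ and every regular $b$,*

$$\max_{k\le K}\big|\log E_k-k\log R(A_0,b)\big|=o(K).$$

*Proof.* Put $\gamma=\theta^{-1}\circ\vartheta$, fix $\gamma^*$, and apply Theorem 4.1 with a small tolerance $\delta_1$. Group the factors in (2.7) in pairs. The first $k_0$ steps contribute $O(1)$ to the logarithm, and the other steps before $\delta_1K$ contribute $O(\delta_1K)$. Each later pair contributes $2\log\vartheta(j/K)+O(\delta_1)$. The constants multiplying $\delta_1$ depend only on $\gamma^*$ and $\zeta$, which proves the first assertion. The second follows in the same way from Theorem 3.1(i). ∎

The lemniscate criterion of [1] is equally fragile on these time scales.

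COROLLARY 5.2. *Let $f$ be analytic in a neighborhood of $[-1,1]$, let $\tau>0$, and let $\varepsilon_K\sqrt K\to\infty$. Suppose that both extremal multiplicities of $A_0$ exceed a number depending only on $\Lambda^\circ,f,\tau$. Then there are real $A_K$ with $\|A_K-A_0\|\le\varepsilon_K$ such that, for almost every $b$ and all sufficiently large $K$,*

$$\|f(A_K)b-f_K\|\le\tau^K.$$

*Proof.* In (2.6) take a fixed contour at distance $2a>0$ from $[-1,1]$. For large $K$ the error is at most $Ca^{-K}\prod_{j\le K}\sigma_{j+1}$, and every $\sigma_{j+1}$ is at most $2$. Apply Theorem 4.1 with a constant $\gamma$ near $1$ and a small $\delta$. Then at least half of the factors $\sigma_{j+1}$ are as small as we please. ∎

For example, let $0\in\Lambda^\circ$, and let $f$ have poles at $0.7\pm0.1i$. For every regular $b$ we have $\gamma_0^2<1/2$, so the poles lie inside the lemniscate with foci $\pm\gamma_0$ through $\pm1$. By [1, Theorem 5.4] the method diverges for $A_0$. Corollary 5.2 nevertheless applies.

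If a perturbation of fixed size $\varepsilon$ is allowed, clusters can replace multiple eigenvalues. Round the spectrum to a grid of mesh at most $\varepsilon$ that contains $\pm1$. Only finitely many sets $\Lambda^\circ$ can arise, so the required multiplicity does not depend on $n$. The constructions therefore apply, for instance, within distance $\varepsilon$ of $\operatorname{tridiag}(\frac12,0,\frac12)$ for every sufficiently large order.

## 6. The asymptotic convergence factor.

The matrices of Section 4 are independent of $b$, but each governs only finitely many steps. If the perturbation may depend on $b$, the limit $k\to\infty$ can be treated completely, and multiplicity two suffices.

THEOREM 6.1. *Let $b$ be regular and $f(\lambda)=1/(\zeta-\lambda)$, with $\zeta$ real and $|\zeta|>1$. As $A$ tends to $A_0$ through real matrices, $A=A_0$ included,*

$$\liminf_{A\to A_0}R(A,b)=\begin{cases}R(A_0,b),&\text{if at least one extremal eigenvalue of }A_0\text{ is simple},\\[2pt] 0,&\text{if both are multiple.}\end{cases}$$

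The first case is Corollary 3.2. In the second we let the foci sweep across the spectrum. We then use the observation, made in [1], that a node equal to an eigenvalue removes the corresponding component for good. Arranging all these coincidences at once requires one parameter that moves the unperturbed foci.

Let $\mathcal K$ be the span of the components of $b$ in the eigenspaces of $A_0$.

LEMMA 6.2. *The limit of $(-1)^k\rho_k$ for $(A_0,b')$ is not constant for $b'$ in any neighborhood of $b$ in $\mathcal K$.*

*Proof.* For $v'=v_{k+1}$, the equation $v'^T(A_0-\rho I)^{-1}v'=0$ has the root $\rho_k$. This root is simple, because the derivative of the left side is positive. For a nearby unit vector $v'\in\mathcal K$ there is thus a nearby root $\rho$. The normalization of $(A_0-\rho I)^{-1}v'$ then has Rayleigh quotient $\rho$ and successor $v'$. So finitely many steps map a neighborhood of $v_1$ onto a neighborhood of $v_k$ in the unit sphere of $\mathcal K$. It suffices to prove the assertion at $v_k$ for one large $k$.

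Near the limit of one parity, use as coordinates the angle $\psi$ in the extremal plane and the vector $\xi$ of interior components. The two-step map is smooth, fixes the arc $\xi=0$ pointwise, and commutes with sign changes of the components of $\xi$. Its derivative is therefore $\operatorname{diag}(1,B)+O(\|\xi\|)$, where $\|B\|\le\mu<1$ by Lemma 2.3.

Start two orbits sufficiently near the arc, with equal $\xi$ and slightly different $\psi$. Their interior components decay geometrically. By the form of the derivative, their difference in $\xi$ never exceeds their difference in $\psi$. In the $j$-th double step the latter is multiplied by $1+O(\mu_1^jh_k)$, for some $\mu_1<1$. The limiting angles are hence different, and so are the limiting nodes. ∎

*Proof of Theorem 6.1.* Let both extremal eigenvalues be multiple. Fix $\gamma<1$ larger than $\gamma_c$ and than all $|\lambda|$, $\lambda\in\Lambda^\circ$, and fix $\gamma^*\in(\gamma,1)$. We construct $A$ arbitrarily near $A_0$ with $R(A,b)$ arbitrarily near $\theta(\gamma)$. Letting $\gamma\to1$ then proves the theorem.

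*The family of problems.* Use the matrix of Section 4 without $z$-coordinates, with $d=1$, $N_\pm=0$, $W=I$, $\omega=\log K$ and $M=\varphi(\gamma)$. Choose the coordinates so that $b$ has $w_\pm=0$, real $x_+$ and imaginary $x_-$. For $b'\in\mathcal K$ near $b$, the $w$-coordinates then vanish at all steps. In place of (4.3), the $x$-coordinates of $S^{-1}q_{k-1}(A)b'$ are exactly $\pi_k^\pm$ times those of $S^{-1}b'$. The rest of the proof of Lemma 4.2 is unchanged and gives (4.2) with $g\equiv M$. The sign $\varsigma$ is at our disposal, through the sign of $\operatorname{Im}x_-$.

We also move each $\lambda\in\Lambda^\circ$ to a number $\lambda'\in[\lambda-a,\lambda+a]$, keeping its eigenspace. Let $u_\infty$ denote the limit of $u_k$ for the resulting symmetric matrix and the vector $b'$. The estimates of Lemmas 2.2 and 4.2 are uniform in these parameters. By the first part of the proof of Theorem 3.1 the limit is uniform as well, so $u_\infty$ is continuous.

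By Lemma 6.2 we can choose $\varsigma$, a segment $b(\tau)$, $-1\le\tau\le1$, in $\mathcal K$ arbitrarily near $b$, and a number $u^*<0$ such that $u_\infty<u^*$ at $\tau=-1$ and $u_\infty>u^*$ at $\tau=1$. For small $a$ these inequalities hold for all $\lambda'$. Let $p$ denote the parameter $((\lambda'),\tau)$, which ranges over a box.

*Removing the interior components.* Let $U(s;u)$ solve

$$U'=\frac{2(M-\varphi(U))}{\sqrt{1-U^2}},\qquad U(0)=u.$$

For $u<\gamma$ it increases to $\gamma$. Define $s_\lambda>0$ by $U(s_\lambda;u^*)=|\lambda|$. Choose integers $k_\lambda=s_\lambda\eta^{-2}+O(1)$ with $\varsigma(-1)^{k_\lambda}|\lambda|=\lambda$. They lie between $k_1$ and $K$.

Consider the modified iteration in which the component of $v_{k_\lambda+1}$ for $\lambda'$ is deleted and the vector is renormalized. As long as this iteration is controlled, each deletion is an exponentially small change. The finitely many double steps containing a deletion change $u_k$ by $O(\eta^2)$ and do not affect the estimates in Lemma 4.2. Thus (4.2) is a consistent Euler scheme for $U$. As $\eta^2k_1\to0$ and $\beta_0$ may be taken arbitrarily small,

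$$u_k=U(\eta^2k;u_\infty(p))+o(1)\qquad(k_1\le k\le\max_\lambda k_\lambda+2), \tag{6.1}$$

uniformly in $p$, for as long as control lasts.

If the box is small, then $-\gamma_c<U(s;u_\infty(p))<\sqrt{(1+\lambda^2)/2}$ for $s\le s_\lambda$, with a uniform margin. By (2.5), each interior component therefore contracts until it is deleted. Control follows by induction, as in Lemma 4.3, and (6.1) holds in the whole range.

Put $\Psi_\lambda(u):=\varsigma(-1)^{k_\lambda}U(s_\lambda;u)-\lambda$, so that $\Psi_\lambda(u^*)=0$. By (6.1), the continuous functions

$$F_\lambda(p):=\lambda'-\rho_{k_\lambda}(p)+\Psi_\lambda(u_\infty(p))$$

equal $\lambda'-\lambda+o(1)$. So $F_\lambda$ has opposite signs on the faces $\lambda'=\lambda\pm a$, and $u_\infty-u^*$ has opposite signs on the faces $\tau=\pm1$. By the Poincaré–Miranda theorem these functions have a common zero. At this zero $\rho_{k_\lambda}=\lambda'$ for every $\lambda$. The deleted components were then already zero, and the modified iteration is the true one.

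*The remaining steps.* From now on $v_k$ lies in the space of the $x$-coordinates, where $A^2=(1+i\eta)^2I$ exactly. Recursion (4.7) with $G\equiv\gamma$ gives control up to $K$ and $u_K=\gamma+o(1)$.

Put $\nu_k:=v_{k+1}^TJv_k$, which is $O(\eta)$ while $|\rho_k|\le\gamma^*$. Equations (2.1) and (2.2) become

$$\sigma_{k+1}(\rho_k+\rho_{k+1})=2\eta\nu_k,\qquad \sigma_{k+1}\sigma_{k+2}v_{k+2}=(1-\eta^2-\rho_k^2)v_k+2\eta(Jv_k-\nu_kv_{k+1}).$$

Taking the norm of the second equation, and its inner product with $Jv_{k+1}$, we find

$$|\nu_{k+1}|=|\nu_k|\Big(1+\frac{4\eta^2(1-\nu_k^2)}{(1-\eta^2-\rho_k^2)^2}\Big)^{-1/2}\le(1-\eta^2)|\nu_k|.$$

Since $\eta^2(K-\max k_\lambda)\to\infty$, we have $\nu_K=o(\eta)$. Therefore, as long as $|\rho_k|\le\gamma^*$,

$$\sum_{k\ge K}|u_{k+1}-u_k|=\sum_{k\ge K}|\rho_k+\rho_{k+1}|=O(|\nu_K|/\eta)=o(1).$$

This bound keeps $|\rho_k|$ below $\gamma^*$ forever. So $u_k$ converges to $\gamma+o(1)$, all steps after $K$ are $o(1)$-balanced, and (2.7) gives $R(A,b(\tau))=\theta(\gamma)+o(1)$.

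Finally, let $Q$ be an orthogonal matrix near $I$ that maps $b$ to a multiple of $b(\tau)$. The problems $(Q^TAQ,b)$ and $(A,b(\tau))$ have the same convergence factor. The matrix $Q^TAQ$ is as near to $A_0$ as we wish if the segment is near $b$, $a$ is small and $K$ is large. ∎

## 7. Conclusion.

For definite linear systems and almost every right-hand side, we have determined when the convergence factor of the steepest descent method resists acceleration by small real perturbations of a symmetric matrix. It does so for all time precisely when an extremal eigenvalue is simple. Over $K$ steps the critical size of the perturbation is $K^{-1/2}$. Below this size the convergence curve is unchanged on the logarithmic scale. Above it, for sufficiently large extremal multiplicities, Kantorovich's upper bound is the only constraint.

The examples delimit what can be proved and are not proposed as algorithms. They rely on exact arithmetic, those of Section 4 depend on $K$, and those of Section 6 depend on $b$. We have not decided whether a single small perturbation can make the asymptotic factor arbitrarily small for almost every $b$.
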